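# The Good–Turing Exponent: Instance-Optimal Cluster Recovery in the Labeled Stochastic Block Model with Arbitrarily Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Labeled Stochastic Block Model (LSBM) with boundedly many labels, the optimal expected number of misclassified nodes is $n\exp(-(1+o(1))nD(\alpha,p))$, whether or not the parameters are known. We determine the optimal exponent when the parameters are unknown and the number of labels is arbitrary, so that most labels may occur only a few times in the whole graph. It equals $nD(\alpha,\tilde p)$, where $\tilde p$ is an explicit *Good–Turing transform* of $p$. The lower bound holds on every instance, even for algorithms that know $p$ up to the names of the labels. A single algorithm attains it without any parameter, including the number of clusters. The result covers diverging average degrees $d=n^{o(1)}$ and exponents much larger than $\log^6 d$, with no homogeneity or minimum-frequency assumption. The algorithm uses exhaustive search in general, and runs in polynomial time under a spectral separation condition. We deduce the sharp threshold for parameter-free exact recovery, and the same results for multilayer block models with any number of unknown layers.

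## 1. Introduction

Clustering a network means sorting its nodes into a few groups on the evidence of their pairwise interactions. The standard test bed is the Stochastic Block Model (SBM) of Holland et al. (1983). Its labeled version (Heimlicher et al., 2012) also records the type of each interaction. Yun and Proutiere (2016) identified the divergence $D(\alpha,p)$ that governs the error in this model. Ariu, Proutiere and Yun (2025) attained the exponent $nD(\alpha,p)$ in expectation with a parameter-free algorithm, IAC.

Their assumptions make every label frequent: on average, each node sees each label many times. When labels are words, products or time stamps, most of them occur a handful of times in the entire network. Their probabilities cannot be estimated, yet together they may carry most of the information. We ask how well one can cluster such an instance without knowing its parameters, and we give the exact exponent.

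**The Labeled Stochastic Block Model.** Each node $v\in\mathcal I=[n]$ independently joins cluster $\mathcal I_k$ with probability $\alpha_k$, and we then write $\sigma(v)=k$. The number $K\ge2$ of clusters and the positive vector $\alpha$ are fixed. Given $\sigma$, the unordered pairs receive independent labels $A_{vw}\in\{0,\dots,L\}$ with law $p(\sigma(v),\sigma(w),\cdot)$. Label $0$ means no interaction, and the other pairs are called *labeled*. Both $L$ and $p$ may depend on $n$ arbitrarily. Our standing assumption concerns only the average degree:

$$\text{(B0)}\qquad d:=n\sum_{i,j}\alpha_i\alpha_j\big(1-p(i,j,0)\big)\to\infty,\qquad d=n^{o(1)}.$$

### 1.1 Notation

Let $\varepsilon^\pi(n)$ be the number of nodes misclassified by an algorithm $\pi$, under the best one-to-one matching of its groups with the clusters. For label laws $q$ on a countable alphabet, set

$$D(\alpha,q)=\min_{i\ne j}\ \sup_{0<t<1}\ -\sum_k\alpha_k\log\sum_z q(i,k,z)^t\,q(j,k,z)^{1-t}.$$

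On finite alphabets this is the dual form of the divergence used by Ariu et al.

A *block* is an unordered pair $ij$ of cluster indices, possibly equal. There are $B=K(K+1)/2$ blocks. Put $N_{ij}=\alpha_i\alpha_jn^2$ for $i\neq j$ and $N_{ii}=\alpha_i^2n^2/2$. The *rate* of label $\ell\ge1$ is the vector $\lambda_\ell=(N_{ij}\,p(i,j,\ell))_{ij}\in\mathbb R_+^B$. Write $\mathrm{Poi}(x;\lambda)$ for the probability of $x\in\mathbb N^B$ under independent Poisson coordinates with mean vector $\lambda$, and $|x|$ for the $\ell^1$ norm.

The **Good–Turing transform** of $p$ is

$$\tilde p(i,j,x)=\sum_{\ell=1}^L p(i,j,\ell)\,\mathrm{Poi}(x;\lambda_\ell),\qquad x\in\mathbb N^B .$$

The no-interaction label keeps its probability and is distinct from the zero vector. In words, $\tilde p$ replaces the name of a label by the number of times it occurs in each block of an independent copy of the network. We write

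$$\Delta=nD(\alpha,\tilde p).$$

### 1.2 Main Results

An algorithm is *label-symmetric* if renaming the labels $1,\dots,L$ does not change the law of its output. It may otherwise be tailored to $(\alpha,p)$. This is the natural benchmark when the meaning of the labels is unknown. Any algorithm becomes label-symmetric after a uniformly random renaming, so a lower bound for this class applies to every algorithm on at least one renaming of $p$.

**Instance-specific lower bound.**

**Theorem 1.1.** *Assume (B0). Fix $\eta>0$ and let $s_\eta=nd^{-8}e^{-(1+\eta)\Delta}$. For large $n$, every label-symmetric algorithm satisfies $\mathbb E[\varepsilon^\pi(n)]\ge s_\eta$. If $s_\eta\to\infty$, then also $\mathbb P[\varepsilon^\pi(n)\ge s_\eta]\to1$.*

**An instance-optimal algorithm.** Section 3 describes a label-symmetric algorithm, Good–Turing Clustering (GTC), whose only input is the labeled graph.

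**Theorem 1.2.** *Assume (B0) and*

$$\text{(B1)}\qquad \Delta/\log^6d\to\infty .$$

*Then GTC with the exhaustive initializer satisfies*

$$\mathbb E[\varepsilon^{\rm GTC}(n)]\le n\exp\big(-(1-o(1))\Delta\big).$$

Under (B1) the factor $d^{-8}$ in Theorem 1.1 is $e^{-o(\Delta)}$, so the two bounds match.

**Theorem 1.3.** *Assume (B0), $d=O(\log n)$ and, for a constant $c_0>0$,*

$$\text{(B2)}\qquad \sum_k\sum_{\ell\ge1}\big(p(i,k,\ell)-p(j,k,\ell)\big)^2\ge c_0(d/n)^2\quad\text{for all } i\ne j.$$

*Then $\Delta=\Theta(d)$, and GTC with the spectral initializer attains the bound of Theorem 1.2 in time polynomial in $n$, whatever $L$ is.*

**Consequences.** Theorems 1.1 and 1.2 directly give a sharp recovery condition.

**Corollary 1.4.** *Assume (B0). Let $s\ge1/2$ satisfy $\log(n/s)/\log^6d\to\infty$.*

- *If $\liminf \Delta/\log(n/s)>1$, then $\mathbb E[\varepsilon^{\rm GTC}(n)]=o(s)$.*
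- *If $\limsup\Delta/\log(n/s)<1$, then every label-symmetric algorithm misclassifies more than $s$ nodes with probability tending to one.*

For polylogarithmic degrees, the choice $s=1/2$ places the exact recovery threshold at $nD(\alpha,\tilde p)=\log n$. The next statement recovers the known exponent for small alphabets.

**Proposition 1.5.** *We always have $D(\alpha,\tilde p)\le D(\alpha,p)$. Under (B0), if $L\le n^{1-c}$ for a constant $c>0$, then $\Delta=(1+o(1))\,nD(\alpha,p)+o(1)$.*

In the *multilayer SBM*, a pair $vw$ is joined in each layer $\ell\in[L]$ independently, with probability $p(\sigma(v),\sigma(w),\ell)$. Define $d$ and $\Delta$ as above, with $p(i,j,0)=1-\sum_{\ell\geq1}p(i,j,\ell)$.

**Corollary 1.6.** *Theorems 1.1–1.3 hold for the multilayer SBM. Here symmetry refers to renaming the layers, and GTC first erases the pairs joined in several layers.*

**Example.** Take two equal clusters, an even $L$, and $a+\bar a=1$. Half of the labels have probability $2ad/(nL)$ within clusters and $2\bar ad/(nL)$ across clusters. For the other half these values are exchanged. Each label occurs $\kappa=nd/(2L)$ times on average. With $u(x,y)=a^x\bar a^y+a^y\bar a^x$, we get, up to $o(1)$,

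$$nD(\alpha,p)=d\big(1-2\sqrt{a\bar a}\big),\qquad \Delta=d\Big(1-e^{-\kappa}\sum_{x,y\ge0}\frac{\kappa^{x+y}}{x!\,y!}\sqrt{u(x+1,y)\,u(x,y+1)}\Big).$$

For $a=1$, the exponent drops from $d$ to $d(1-e^{-\kappa})$.

The loss is not a function of $L$. If one label is used within clusters and all the others only across clusters, with equal total probabilities, then $\Delta\sim nD(\alpha,p)\sim d$ however large $L$ is.

## 2. Related Work

### 2.1 Community Detection in the SBM

**Exact recovery.** Abbe and Sandon (2015a,b) found the threshold for the general SBM in terms of the Chernoff–Hellinger divergence, and reached it without knowing the parameters.

**Error rates.** Zhang and Zhou (2016) and Gao et al. (2017) obtained minimax exponents. Recently, Liu et al. (2026) proved the optimal exponent for variational EM. Zhou (2026) came within a constant factor of the oracle risk using a spectral representation. These results concern a single edge type.

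### 2.2 Comparison with Previous Work on Optimal Recovery Rates

Ariu et al. (2025) assume bounded likelihood ratios, separation of the clusters, and a lower bound on the frequency of each label. Their constants depend on $L$. For bounded $L$ their separation condition is equivalent to (B2). Theorem 1.3 and Proposition 1.5 therefore recover their exponent without the other two assumptions, although in polynomial rather than near-linear time.

Avrachenkov et al. (2020) treat homogeneous models on arbitrary label spaces, with optimal procedures that know the label laws. Xu et al. (2020) adapt to unknown weight densities under regularity conditions. In all these works, the exponent attained is the known-parameter one. Our results also cover the instances on which that exponent is unattainable, and identify what replaces it.

Lei et al. (2023) study a multilayer version of our example in which each layer has a diverging number of edges. They determine when consistent recovery is possible, but not the error exponent. They also give low-degree evidence against polynomial-time recovery once $L$ exceeds $d^2$ by a polylogarithmic factor. We therefore do not expect Theorem 1.2 to hold in polynomial time without an additional condition.

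### 2.3 Other Related Work

**Large alphabets.** Our frequency estimator is that of Good (1953) and Robbins (1956), with the customary switch to empirical frequencies at large counts. Competing with the best symmetric procedure follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016); see Han et al. (2025) for recent progress. The closest idea is in Acharya et al. (2013), who classify a symbol from its counts in supervised training samples. Here no training sample is available, and the goal is an exponentially small error.

**Tools.** Initialization followed by a likelihood step is the design of Gao et al. and Ariu et al., and the concatenated matrix in Algorithm 3 comes from the latter. The product statistic in Algorithm 2 is a two-sample betting statistic (Shekhar and Ramdas, 2024). Lemma 4.2 is related in spirit to sample amplification (Axelrod et al., 2020) and to the Hellinger inequalities for mixtures of Jiang and Zhang (2009).

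## 3. Good–Turing Clustering Algorithm

Let $\tau$ be a partition of a node set $U$, and let $A[U]$ be the induced labeled graph. The *signature* $Y_\ell$ of a label $\ell\geq1$ is the vector counting its occurrences in each block of $\tau$ in $A[U]$. Absent labels have signature zero. GTC uses labels through their signatures.

**Algorithm 1 (GTC).**

1. Let $\hat d$ be the least power of two that is at least $4$ and at least the observed average degree. Put $R=\hat d$ for the exhaustive initializer and $R=\lceil\log\hat d\rceil$ for the spectral one. Put $\Lambda=R^4$. Split the nodes by index into $R^7$ nearly equal folds.
2. For each fold $F$, with $U=\mathcal I\setminus F$:
   - Run the initializer on $A[U]$ to get a partition $\tau$. Compute the signatures and $\Phi(x)=\#\{\ell:Y_\ell=x\}$ for $x\neq0$.
   - For each block $b$, with unit vector $e_b$, set
   $$\hat\lambda_b(x)=\begin{cases}(x_b+1)\,\Phi(x+e_b),&|x|\le\Lambda,\\ x_b\,\Phi(x),&|x|>\Lambda.\end{cases}\tag{1}$$
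   - Set $\hat\mu_i(k,x)=(1+\mathbf 1_{i=k})\hat\lambda_{ik}(x)/|\tau^{-1}(i)|$ and $\nu_i=\hat\mu_i+R^{-1}\sum_j\hat\mu_j$.
   - Assign each $v\in F$ to an $i$ maximizing
   $$\sum_{w\in U:\,A_{vw}\ne0}\log\nu_i\big(\tau(w),Y_{A_{vw}}\big)-\sum_{k,x}\nu_i(k,x),\tag{2}$$
   ignoring cells $(k,x)$ where all the $\nu_i$ vanish.
3. Identify each part of each $\tau$ with the part of the first fold's $\tau$ that it overlaps most, and merge the assignments.

**Exhaustive initialization.** This initializer looks for the coarsest partition that no signature-based test can refute.

**Algorithm 2.** Put $r=\lceil20\log\hat d\rceil$, and split $U$ by index into $J=5r^3$ nearly equal groups. A *witness* against a partition $\tau$ of $U$, with parts numbered $1,2,\dots$, consists of:

- two groups $G,G'$, possibly equal, with $W=U\setminus(G\cup G')$;
- disjoint sets $S,S'\subset G\cup G'$ of the same size $u\geq1$, both inside a single part of $\tau$;
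- a map $\tau':U\to[k']$, with $k'\le n$, that differs from $\tau$ at $h$ nodes;
- a score $g(k,x)\in[-1,1]\cap n^{-1}\mathbb Z$, defined for $k\in[k']$ and for $x$ equal to zero or to a signature $Y_\ell$ under $\tau'$ in $A[W]$.

Its *type* is $(G,G',u,k',h)$. Put $g_{vw}=g(\tau'(w),Y_{A_{vw}})$ if $A_{vw}\ne0$, and $g_{vw}=0$ otherwise. Let $v\mapsto v'$ be the increasing bijection from $S$ to $S'$. The *value* of the witness is

$$V=\prod_{v\in S}\prod_{w\in W}\Big(1+\frac{g_{vw}-g_{v'w}}4\Big).$$

Reject $\tau$ if the witnesses of some type have average value at least $e^{\sqrt n}$. Return an unrejected partition with the fewest parts. One exists, since the partition into singletons has no witness.

**Spectral initialization.** This initializer uses only the frequent labels.

**Algorithm 3.**

1. Keep the labels occurring at least $n\hat d/\log\hat d$ times in $A[U]$. Delete the edges at nodes of degree above $\hat d\log\hat d$. Concatenate the adjacency matrices of the kept labels.
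2. Obtain $\hat M$ by discarding the singular values below $\hat d^{3/4}$.
3. With $\varrho^2=\hat d^{7/4}/n$, link two nodes if their rows of $\hat M$ are within distance $2\varrho$. A *core* is a node with at least $n/\log\hat d$ links.
4. Return the connected components of the cores, placing all other nodes in the first part.

## 4. Theoretical Guarantees

An initializer *succeeds* if it returns $K$ parts and misclassifies at most $n/R^7$ nodes of $U$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^{c})$ for a constant $c>0$. We treat $\hat d$ as a deterministic number in $[d/2,4d]$, which Appendix A justifies.

### 4.1 Initialization

**Theorem 4.1.** *Under (B0) and (B1), Algorithm 2 succeeds w.o.p.*

The proof is in Appendix D. A witness computes signatures on part of the graph and tests on the rest, so we must know that withholding data does not destroy the divergence. This is the purpose of the next lemma, proved in Appendix B. Write $\chi(\mu,\mu')=\sum_z(\mu(z)-\mu'(z))^2/(\mu(z)+\mu'(z))$, with $0/0=0$.

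**Lemma 4.2 (Stability).** *Let $\lambda_\ell\in\mathbb R_+^B$ and $a_\ell,a'_\ell\ge0$ be arbitrary finite families, and let $M=\sum_\ell(a_\ell+a'_\ell)$. Put $a_\theta(x)=\sum_\ell a_\ell\,\mathrm{Poi}(x;\theta\lambda_\ell)$, and define $a'_\theta$ likewise. There are $C$ and $r_0$, depending only on $B$, such that for all integers $r\ge r_0$ and all $\theta\in[1-r^{-3},1]$,*

$$\chi(a_1,a_1')\le Cr^2\,\chi(a_\theta,a'_\theta)+4e^{-r/18}M .$$

**Proposition 4.3.** *Under the assumptions of Theorem 1.3, we have $\Delta=\Theta(d)$, and Algorithm 3 fails with probability $e^{-\omega(d)}$.*

This is also proved in Appendix D.

### 4.2 Likelihood-Based Improvement

**Proposition 4.4.** *Assume (B0), and suppose that the initializer fails with probability at most $\beta$ on each fold. For every fixed $\eta>0$,*

$$\mathbb E[\varepsilon^{\rm GTC}(n)]\le Kn\exp\big(-(1-\eta)\Delta+C_\eta d/R\big)+nR^7\beta+e^{-n^c}.$$

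The proof is in Appendix C.

*Proof of Theorems 1.2 and 1.3.* We have $\Delta=O(d)=n^{o(1)}$. In the first case, $d/R=O(1)$ and $\beta\le e^{-n^c}$. In the second, $d/R=o(\Delta)$ and $\beta=e^{-\omega(d)}$. Apply Proposition 4.4 and let $\eta\downarrow0$. At most $n^2$ labels appear in the data, so Algorithms 1 and 3 take polynomial time. ∎

### 4.3 Technical Challenges in Instance-Specific Analysis

The transform $\tilde p$ is defined through the true clusters, so the algorithm needs signatures to find clusters and clusters to compute signatures. Algorithm 2 breaks this circle. There are only $n^{1-c}$ distinct signatures, so the cost of describing a witness does not depend on $L$.

When $\Delta$ is much smaller than $d$, it comes from near-cancellation between Poisson mixtures, and a direct coupling of two sample sizes is too crude. Lemma 4.2 instead extrapolates analytically in the sample size.

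For the lower bound, the usual argument reveals the parameters and so can only give $nD(\alpha,p)$. In Appendix E we reveal the signatures but hide the positions of the labels. Labels with equal signatures then remain indistinguishable.

## 5. Conclusion

For sparse LSBMs over arbitrary alphabets, the instance-optimal exponent of parameter-free clustering is $nD(\alpha,\tilde p)$. One algorithm matches, in the exponent, every label-symmetric algorithm designed for the instance. We have not settled the range $\Delta=O(\log^6d)$, polynomially large degrees, or the boundary case of Corollary 1.4. Characterizing the instances on which $\Delta$ is attainable in polynomial time also remains open.

## References

- E. Abbe, C. Sandon (2015a). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.
- E. Abbe, C. Sandon (2015b). Recovering communities in the general stochastic block model without knowing the parameters. *NeurIPS*.
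- J. Acharya, A. Jafarpour, A. Orlitsky, A. T. Suresh (2013). Optimal probability estimation with applications to prediction and classification. *COLT*.
- K. Ariu, A. Proutiere, S.-Y. Yun (2025). Revisiting instance-optimal cluster recovery in the labeled stochastic block model. *ICML*; arXiv:2306.12968.
- K. Avrachenkov, M. Dreveton, L. Leskelä (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.
- C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *JMLR*.
- I. J. Good (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*.
- Y. Han, J. Niles-Weed, Y. Shen, Y. Wu (2025). Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.
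- S. Heimlicher, M. Lelarge, L. Massoulié (2012). Community detection in the labelled stochastic block model. arXiv:1209.2910.
- P. Holland, K. Laskey, S. Leinhardt (1983). Stochastic blockmodels: first steps. *Social Networks*.
- J. L. W. V. Jensen (1902). Sur une identité d'Abel et sur d'autres formules analogues. *Acta Math.*
- W. Jiang, C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*
- C. M. Le, E. Levina, R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*.
- J. Lei, A. R. Zhang, Z. Zhu (2023). Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
- B. Liu, J. Wang, M.-C. Yue (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
- A. Orlitsky, A. T. Suresh (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.
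- S. Shekhar, A. Ramdas (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory*.
- G. Valiant, P. Valiant (2016). Instance optimal learning of discrete distributions. *STOC*.
- M. Xu, V. Jog, P.-L. Loh (2020). Optimal rates for community estimation in the weighted stochastic block model. *Ann. Statist.*
- S.-Y. Yun, A. Proutiere (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.
- A. Y. Zhang, H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.*
- Z. Zhou (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

## Appendix A. Notation and Preliminaries

Constants $c,C>0$ may depend on $\alpha$ and on the constants in the assumptions, but never on $L$. Constants $c_\eta,C_\eta$ also depend on $\eta$. Throughout, $n$ is large. We write $\|\cdot\|$ for the entrywise $\ell^1$ norm and put $m=nd/2=\sum_\ell|\lambda_\ell|$. Note that $1-p(i,j,0)\le Cd/n$.

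For nonnegative summable arrays $\mu,\mu'$, define

$$\psi_t(a,a')=ta+(1-t)a'-a^ta'^{\,1-t},\qquad \mathrm{CH}(\mu,\mu')=\sup_{0<t<1}\sum_z\psi_t(\mu(z),\mu'(z)).$$

The function $\psi_t$ is nonnegative and concave in $t$, so $\psi_t\le2\psi_{1/2}=(\sqrt a-\sqrt{a'})^2$. It follows that

$$\mathrm{CH}\le\chi\le4\,\mathrm{CH}.\tag{3}$$

For an array $\xi=(\xi(z))_z$ of vectors in $\mathbb R_+^B$, set

$$\mu_i[\xi](k,z)=\frac{(1+\mathbf 1_{i=k})\,\xi_{ik}(z)}{n\alpha_i},\qquad \Delta_{ij}(\xi)=\mathrm{CH}(\mu_i[\xi],\mu_j[\xi]).$$

Thus $\mu_i[\lambda](k,\ell)=n\alpha_kp(i,k,\ell)$. Let $\tilde\lambda(x)=\sum_\ell\lambda_\ell\,\mathrm{Poi}(x;\lambda_\ell)$. Expanding the logarithm in the definition of $D$ gives

$$nD(\alpha,p)=\min_{i\ne j}\Delta_{ij}(\lambda)+O(d^2/n),\qquad \Delta=\min_{i\ne j}\Delta_{ij}(\tilde\lambda)+O(d^2/n).\tag{4}$$

By Chernoff bounds, the following hold w.o.p.

- **(P1)** For a given node set $W$, each $|W\cap\mathcal I_k|$ is within $n^{0.8}$ of $\alpha_k|W|$. The graph has $(1+o(1))m$ labeled pairs.
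- **(P2)** For a given $\epsilon\in[d^{-8},1]$, every set of at most $\epsilon n$ nodes meets at most $C\epsilon m$ labeled pairs.

For (P2), one set fails with probability at most $e^{-\epsilon m}$, and there are $\exp(O(\epsilon n\log d))$ sets.

By (P1), w.o.p. $\hat d$ is one of the at most four powers of two in $[d/2,4d]$. It suffices to bound the risk for each deterministic value and add the bounds.

## Appendix B. Lemmas Regarding the Divergence

**Lemma B.1.** *For $\eta\in(0,1)$ there is a finite family $\mathcal F_\eta$ of Lipschitz, positively homogeneous functions on $\mathbb R_+^2$ such that*

$$(1-\eta)\,\mathrm{CH}(\mu,\mu')\le\max_{\psi\in\mathcal F_\eta}\sum_z\psi(\mu(z),\mu'(z))\le\mathrm{CH}(\mu,\mu').$$

*In particular,*

$$\mathrm{CH}(\nu,\nu')\ge(1-\eta)\,\mathrm{CH}(\mu,\mu')-C_\eta\big(\|\mu-\nu\|+\|\mu'-\nu'\|\big).\tag{5}$$

*Proof.* For even $q$, a nonnegative concave function on $(0,1)$ reaches at least $1-2/q$ times its supremum on the grid $\{1/q,\dots,1-1/q\}$. For $t$ in this grid, let

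$$\psi_t^M(a,a')=\max_{|y|\le M}\ \big[ta(1-e^{-(1-t)y})+(1-t)a'(1-e^{ty})\big].$$

This function is homogeneous and $e^M$-Lipschitz. By the AM–GM inequality $\psi_t^M\le\psi_t$, with equality if $|\log(a/a')|\le M$. If $a>e^Ma'$, the choice $y=M$ gives

$$\psi^M_t\ge ta+(1-t)a'-ae^{-(1-t)M}\ge(1-qe^{-M/q})\,\psi_t .$$

The remaining case is symmetric. Choose $q$ large, and then $M$ large. ∎

**Lemma B.2.** *Let $P,P'$ be the laws of independent Poisson variables with mean arrays $\mu,\mu'$ on a finite set. For every $\eta>0$,*

$$\sum\min(P,P')\ge c_\eta e^{-(1+\eta)\mathrm{CH}(\mu,\mu')}.$$

*Proof.* Let $t$ maximize $h(t)=\sum\psi_t(\mu,\mu')$ on $[\delta,1-\delta]$, where $\delta<1/2$. Then $P^tP'^{\,1-t}=e^{-h(t)}P_t$, where $P_t$ is Poisson with means $\mu^t\mu'^{\,1-t}$. With $Z=\log(P/P')$,

$$\sum\min(P,P')= e^{-h(t)}\,\mathbb E_t\min\big(e^{(1-t)Z},e^{-tZ}\big).$$

We have $\mathbb E_tZ=-h'(t)$ and

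$$\mathrm{Var}_tZ=\sum\mu^t\mu'^{\,1-t}\log^2(\mu/\mu')\le C_\delta h(t).$$

The inequality holds because $y^t\log^2y/\psi_t(y,1)$ is bounded for $y>0$ and $t\in[\delta,1-\delta]$.

If $t$ is interior, then $\mathbb E_tZ=0$. If $t=\delta$, concavity and nonnegativity of $h$ give $0\le\mathbb E_tZ\le2h(t)$. The case $t=1-\delta$ is symmetric. In all cases the minimum inside the expectation is at least $\exp(-2\delta h(t)-|Z-\mathbb E_tZ|)$. By Chebyshev's inequality, the sum is at least

$$\tfrac12\exp\big(-(1+2\delta)h(t)-\sqrt{2C_\delta h(t)}\big).$$

Take $\delta\le\eta/4$. ∎

### Proof of Lemma 4.2

We first work with a single coordinate. For $\lambda\ge0$, $x\in\mathbb N$ and complex $\theta$, put $\bar x=x\mathbf 1_{x>r}$ and

$$Q_\theta(\lambda,x)=\mathrm{Poi}\big(x;\ \theta\lambda+(1-\theta)\bar x\big).$$

This is an entire function of $\theta$, and $Q_1(\lambda,x)=\mathrm{Poi}(x;\lambda)$. We prove three properties, uniformly in $\lambda$.

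**(i) For $\theta\in[1/2,1]$, $Q_\theta$ is the image of $\mathrm{Poi}(\cdot\,;\theta\lambda)$ under a nonnegative kernel that does not depend on $\lambda$ and has row sums at most $3$.**

The kernel is $T(y,x)=\mathrm{Poi}(x-y;(1-\theta)\bar x)$. The identity of Jensen (1902) states that

$$\sum_{k\ge0}\mathrm{Poi}(k;c+k\delta)=\frac1{1-\delta}\qquad(c\ge0,\ 0\le\delta<1).$$

Hence $\sum_{x>r}T(y,x)\le1/\theta\le2$, while $\sum_{x\le r}T(y,x)\le1$. In particular, $\sum_{x>r}Q_\theta\le2$.

**(ii) For complex $\theta$ with $|\theta-1|\le1/8$, we have $\sum_x|Q_\theta|\le2^r$.**

For $x>r$, put $u=\lambda/x-1\ge-1$. Then

$$Q_\theta=\mathrm{Poi}(x;x)\big[(1+\theta u)e^{-\theta u}\big]^x.$$

Write $\theta=3/4+z$ and $v=u/(1+3u/4)$, so that $1+\theta u=(1+3u/4)(1+zv)$. We have $|z|^2\le\frac38\operatorname{Re}z$ and $u-v=\frac34v^2(1+3u/4)\ge\frac3{16}v^2$. Therefore

$$\log|1+zv|\le v\operatorname{Re}z+\tfrac12|z|^2v^2\le u\operatorname{Re}z,$$

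which gives $|Q_\theta|\le Q_{3/4}$.

For $x\le r$, we have $|Q_\theta|\le(9/7)^r\,\mathrm{Poi}(x;\lambda\operatorname{Re}\theta)$. The total is at most $2+(9/7)^r\le2^r$.

**(iii) For $\theta\in[1-1/r,1]$, we have $\sum_x(Q_\theta-CQ_1)_+\le3e^{-r/18}$.**

Consider $x\le r$. If $\lambda\le4r$, then $Q_\theta\le e^4Q_1$. Otherwise $\theta\lambda\ge3r$, and these terms sum to at most $e^{-2r/3}$.

Now consider $x>r$. With $\varphi(u)=u-\log(1+u)$, we have $Q_\theta=\mathrm{Poi}(x;x)e^{-x\varphi(\theta u)}$. Convexity gives $\varphi(u/2)\le\frac23\varphi(\theta u)$, so

$$Q_\theta\le e^{-x\varphi(\theta u)/3}\,Q_{1/2}.$$

The terms with $x\varphi(\theta u)>r/6$ thus sum to at most $2e^{-r/18}$.

For the other terms, $\varphi(\theta u)<1/6<\varphi(-1/2)$, so $u\geq-2/3$. On $[-2/3,\infty)$ we have $w\varphi'(w)\le C\varphi(w)$, and hence $\varphi(u)\le\theta^{-C}\varphi(\theta u)$. It follows that $\log(Q_\theta/Q_1)\le(\theta^{-C}-1)r/6=O(1)$.

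**Extrapolation.** Take the product of the $Q_\theta$ over the $B$ coordinates. The bounds in (i), (ii) and (iii) become $3^B$, $2^{rB}$ and $Ce^{-r/18}$. Let $g=(a_1-a_1')/(a_1+a_1')$ and

$$\Psi(\theta')=\sum_xg(x)\sum_\ell(a_\ell-a'_\ell)\,Q_{\theta'}(\lambda_\ell,x).$$

Then $\Psi(1)=\sum g^2(a_1+a'_1)=\chi(a_1,a_1')$. By (ii), $\Psi$ is holomorphic and bounded by $2^{rB}M$ on the disc $|\theta'-1|<1/8$.

Interpolate $\Psi$ at the points $\theta_j=1-j^2/r^3$, $1\le j\le r$. The Lagrange coefficients at the point $1$ are

$$c_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(r!)^2}{(r-j)!\,(r+j)!},\qquad |c_j|\le2 .$$

The remainder formula, with Cauchy's estimate on discs of radius $1/16$, gives for large $r$

$$\Big|\Psi(1)-\sum_jc_j\Psi(\theta_j)\Big|\le2^{rB}\,16^r\,r^{-r}M\le e^{-r/18}M.$$

Put $y=\Psi(1)+e^{-r/18}M$. Since $\theta_j\le\theta$, thinning and (i) express $Q_{\theta_j}$ as the image of $\mathrm{Poi}(\cdot\,;\theta\lambda)$ under a kernel with row sums at most $3^B$. The summand of $\chi$ is convex and homogeneous, so such a kernel multiplies $\chi$ by at most $3^B$. By Cauchy–Schwarz and (iii),

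$$\Psi(\theta_j)^2\le3^B\chi(a_\theta,a'_\theta)\sum_{x,\ell}g(x)^2(a_\ell+a_\ell')\,Q_{\theta_j}(\lambda_\ell,x)\le C\chi(a_\theta,a'_\theta)\,y .$$

Thus $y\le Cr\sqrt{\chi(a_\theta,a'_\theta)\,y}+2e^{-r/18}M$, which implies the lemma. ∎

## Appendix C. Performance Analysis of the Improvement Step

### C.1 Concentration of the Good–Turing transform

Fix a node set $W$ with $|W|\ge n/2$ and a number $\Lambda$ with $1\le\Lambda=n^{o(1)}$. Put $\zeta=m/\sqrt\Lambda$. **In this subsection, $\lambda_\ell$ denotes the rate multiplied by $(|W|/n)^2$, and $\tilde\lambda$ is formed from these rates.** For $W=\mathcal I$ nothing changes. Let $Y^\sigma$ be the signatures under $\sigma$ in $A[W]$.

Given an array $Y=(Y_\ell)$ of vectors in $\mathbb N^B$, call a label $\ell$

- *heavy* if $|Y_\ell|>\Lambda$;
- *light* if $|Y_\ell|\le\Lambda$ and $|\lambda_\ell|\le3\Lambda$;
- *exceptional* otherwise.

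A *class* is either a single heavy label or the set of light labels sharing one value of $Y_\ell$. Define $\hat\lambda$ by (1), and put

$$\bar\lambda(x)=\sum_{\ell:Y_\ell=x}\lambda_\ell,\qquad \lambda^\circ(z)=\sum_{\ell\in z}\lambda_\ell\quad\text{for each class }z .$$

**Lemma C.1.** *Fix $\eta\in(0,1)$. W.o.p., simultaneously for all $Y$ with $\|Y-Y^\sigma\|\le m\Lambda^{-3/2}$:*

*(a) $\|\hat\lambda-\bar\lambda\|+\sum_{\ell\ \mathrm{exceptional}}|\lambda_\ell|\le C\zeta$.*

*(b) For $\xi\in\{\bar\lambda,\lambda^\circ\}$ and $i\ne j$, we have $|\Delta_{ij}(\xi)-\Delta_{ij}(\tilde\lambda)|\le\eta\,\Delta_{ij}(\tilde\lambda)+C_\eta\zeta/n$.*

*Proof.* **Step 1: Poisson coupling.** Let $X_\ell\sim\mathrm{Poi}(\cdot\,;\lambda_\ell)$ be independent. In each block, both $X$ and $Y^\sigma$ are histograms of a random number of i.i.d. labels with the same law. By (P1) and Chernoff bounds, w.o.p. these two numbers differ by at most $n^{0.9}$. Using the same i.i.d. sequences for both, we get $\|Y-X\|\le2m\Lambda^{-3/2}$ for all admissible $Y$. Also $\|Y\|\le Cm$.

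**Step 2: four statistics.** For $\psi\in\mathcal F_{\eta/2}$ and $i\neq j$, define on $\mathbb R_+^B$ the Lipschitz homogeneous function

$$\phi(x)=\sum_k\psi\Big(\frac{(1+\mathbf 1_{i=k})x_{ik}}{\alpha_i},\frac{(1+\mathbf 1_{j=k})x_{jk}}{\alpha_j}\Big).$$

For an integer array $y$, let

$$\Gamma_1=\sum_\ell\big(|y_\ell-\lambda_\ell|-\sqrt\Lambda\big)_+,\qquad \Gamma_2=\Big(\sum_{\ell:\,|\lambda_\ell|\le3\Lambda}\lambda_\ell\mathbf 1_{y_\ell=x}\Big)_{|x|\le\Lambda},$$

$$\Gamma_3=\big((x_b+1)\,\#\{\ell:y_\ell=x+e_b\}\big)_{|x|\le\Lambda,\ b},\qquad \Gamma_4=\sum_\ell\phi(y_\ell)\mathbf 1_{|y_\ell|>\Lambda}.$$

Each statistic is $O(\Lambda)$-Lipschitz from $\ell^1$ to $\ell^1$. Together they have $n^{o(1)}$ coordinates.

The array $X$ is the histogram of a Poisson number $N$ of i.i.d. draws, with $\mathbb EN\le m$. Given $N$, McDiarmid's inequality applies to each coordinate, and the conditional mean is $O(\Lambda)$-Lipschitz in $N$. So w.o.p. every coordinate at $X$ is within $O(\Lambda m^{0.8})$ of its mean. Since $n^{o(1)}m^{0.8}=o(\zeta)$, Step 1 gives

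$$\|\Gamma_q(Y)-\mathbb E\Gamma_q(X)\|=O(\zeta),\qquad q=1,\dots,4.\tag{6}$$

**Step 3: heavy and exceptional labels.** We have $(a-\sqrt\Lambda)_+\le a^2/(4\sqrt\Lambda)$ and $\mathbb E|X_\ell-\lambda_\ell|^2\le B|\lambda_\ell|$. Hence $\mathbb E\Gamma_1(X)\le B\zeta/4$. For every $y$,

$$\sum_{\ell:\,|y_\ell|>\Lambda}|y_\ell-\lambda_\ell|\le\Gamma_1(y)+\frac{\|y\|}{\sqrt\Lambda},\qquad \sum_{\ell:\,|y_\ell|\le\Lambda,\ |\lambda_\ell|>3\Lambda}|\lambda_\ell|\le3\Gamma_1(y).\tag{7}$$

Both sums are therefore $O(\zeta)$ at $y=Y$, and in expectation at $y=X$.

**Step 4: comparison.** The identity $(x_b+1)\,\mathrm{Poi}(x+e_b;\lambda_\ell)=\lambda_{\ell,b}\,\mathrm{Poi}(x;\lambda_\ell)$ shows that $\mathbb E\Gamma_3(X)$ is the restriction of $\tilde\lambda$ to $|x|\le\Lambda$. By (7), $\mathbb E\Gamma_2(X)$ is within $O(\zeta)$ of this restriction. By (6) and (7), so are the restrictions of $\hat\lambda$ and $\bar\lambda$ to $|x|\le\Lambda$, and the light part of $\lambda^\circ$.

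On $|x|>\Lambda$, the first sum in (7) bounds $\|\hat\lambda-\bar\lambda\|$. This proves (a).

By homogeneity and (7), the sum of $\phi$ over the heavy part of $\bar\lambda$, or of $\lambda^\circ$, is $\Gamma_4(Y)+O(\zeta)$. Similarly, on $|x|>\Lambda$ the array $\tilde\lambda(x)$ is within $O(\zeta)$ of $x\sum_\ell\mathrm{Poi}(x;\lambda_\ell)$. Hence

$$\sum_x\phi(\tilde\lambda(x))=\sum_{|x|\le\Lambda}\phi\big(\mathbb E\Gamma_3(X)(x)\big)+\mathbb E\Gamma_4(X)+O(\zeta).\tag{8}$$

By (6), the sums of $\phi$ over $\bar\lambda$, $\lambda^\circ$ and $\tilde\lambda$ agree up to $C_\eta\zeta$. Dividing by $n$ and applying Lemma B.1 gives (b). ∎

### C.2 Proof of Proposition 4.4

Fix a fold $F$ on which the initializer succeeds, and name the parts of $\tau$ after the clusters they approximate. By (P2), the nodes of $F$ and the misclassified nodes meet at most $CmR^{-7}$ labeled pairs. The computed signatures are thus within $CmR^{-7}\le m\Lambda^{-3/2}$ of the true signatures in the whole graph. Lemma C.1 applies with $W=\mathcal I$ and $\zeta/n=d/(2R^2)$.

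Put

$$\mu_i(k,x)=\sum_{w\in U:\,\tau(w)=k}\ \sum_{\ell:Y_\ell=x}p(i,\sigma(w),\ell).$$

By (P1), $\|\mu_i-\mu_i[\bar\lambda]\|\le Cd/R^7$ and $\hat\mu_i=(1+O(R^{-7}))\,\mu_i[\hat\lambda]$. Lemma C.1 and (5), both applied with $\eta/2$, together with (4) give

$$\|\mu_i-\hat\mu_i\|\le\frac{Cd}{R^2},\qquad\|\nu_i-\hat\mu_i\|\le\frac{Cd}R,\qquad \mathrm{CH}(\nu_i,\nu_j)\ge(1-\eta)\Delta-\frac{C_\eta d}R.\tag{9}$$

Let $\mathcal G_F$ be the event that the initializer succeeds and (9) holds for all $i\neq j$. It depends only on $\sigma|_U$ and $A[U]$, and it fails with probability at most $\beta+e^{-n^c}$.

Condition on such data in $\mathcal G_F$, and on $\sigma(v)=i$ for a node $v\in F$. The labels $A_{vw}$, $w\in U$, are independent, and the expected number falling in cell $(k,x)$ is $\mu_i(k,x)$. Let $\rho=(\nu_j/\nu_i)^{1-t}$, with $\rho=1$ on ignored cells. Then $0\le\rho\le R+1$.

By Markov's inequality and $1+y\le e^y$, the probability that $j$ scores at least as high as $i$ in (2) is at most

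$$\exp\Big(\sum\mu_i(\rho-1)-(1-t)\sum(\nu_j-\nu_i)\Big)=\exp\Big(-\sum\psi_t(\nu_i,\nu_j)+\sum(\mu_i-\nu_i)(\rho-1)\Big).$$

Since $\nu_i\ge\hat\mu_i$ and $\rho\geq0$,

$$\sum(\mu_i-\nu_i)(\rho-1)\le R\,\|\mu_i-\hat\mu_i\|+\|\nu_i-\hat\mu_i\|\le Cd/R .$$

Optimize over $t$, and sum over $j$ and $v$. When (P1) and all the events $\mathcal G_F$ hold, Step 3 of Algorithm 1 aligns the folds correctly. Otherwise we count $n$ errors. ∎

## Appendix D. Analysis of the Initializers

### D.1 Proof of Theorem 4.1

**The true partition is not rejected.** Fix a type, and condition on $\sigma$ and $A[W]$. This determines the list of witnesses of that type. If $\tau$ is the true partition, then $g_{vw}$ and $g_{v'w}$ have the same conditional law. The factors of $V$ are therefore independent with mean one. By Markov's inequality, the average value reaches $e^{\sqrt n}$ with probability at most $e^{-\sqrt n}$. There are polynomially many types, so w.o.p. the true partition survives and the output has at most $K$ parts.

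**The signal survives on each training set.** Fix $G,G'$. Then $\theta=(|W|/n)^2\ge1-5/J=1-r^{-3}$. Let $Y$ be the signatures under $\sigma$ in $A[W]$, and put

$$\mu_i(k,x)=|W\cap\mathcal I_k|\sum_{\ell:Y_\ell=x}p(i,k,\ell).$$

Apply Lemma 4.2 with the weights $n\alpha_kp(i,k,\ell)$ and $n\alpha_kp(j,k,\ell)$, and sum over $k$. We have $de^{-r/18}\to0$. By (3) and (4), the transform of the rates $\theta\lambda_\ell$ therefore has $\Delta_{ij}\ge c\Delta/r^2$. Lemma C.1 with $\Lambda=d^4$, together with (P1) and (3), shows that w.o.p.

$$\chi_{ij}:=\chi(\mu_i,\mu_j)\ge c\Delta/r^2\qquad\text{for all }i\ne j.\tag{10}$$

**Sets from different clusters have large value.** Condition on $\sigma$ and $A[W]$ satisfying (10). Let $g$ be $(\mu_i-\mu_j)/(\mu_i+\mu_j)$, rounded toward zero to a multiple of $1/n$. For $v\in\mathcal I_i$ and $v'\in\mathcal I_j$ in $G\cup G'$, put $Z_w=(g_{vw}-g_{v'w})/4$. Then

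$$|Z_w|\le\tfrac12,\qquad \sum_w\mathbb EZ_w\ge\tfrac14\chi_{ij}-O(d/n),\qquad\sum_w\mathbb EZ_w^2\le\tfrac18\chi_{ij}.$$

On $[-1/2,1/2]$ we have $(1+z)^{-1/2}\le1-z/2+3z^2/4$. Hence

$$\mathbb E\prod_w(1+Z_w)^{-1/2}\le e^{-\chi_{ij}/32+o(1)}\le e^{-\chi_{ij}/40}.$$

For subsets $S\subset\mathcal I_i$ and $S'\subset\mathcal I_j$ of $G\cup G'$ of size $u$, independence and Markov's inequality give

$$\mathbb P\big[\log V\le u\chi_{ij}/40\big]\le e^{-u\chi_{ij}/80}.$$

For $u\ge n/d^8$ there are at most $e^{Cu\log d}$ such pairs of sets, and $\chi_{ij}/\log d\to\infty$. So w.o.p., for all $G,G',i,j$ and all such $S,S'$,

$$\log V\ge cu\Delta/r^2.\tag{11}$$

**Inaccurate partitions are rejected.** Let $\tau:U\to[K]$ misclassify $h>n/R^7$ nodes. Let $\tau'$ be the renaming of $\sigma$ at distance $h$ from $\tau$. For each part of $\tau$, choose a cluster that it intersects most. Let $w$ be the largest intersection of a part with a cluster not chosen for it.

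If every cluster is chosen for some part, the choice is a bijection and $h\le K^2w$. Otherwise some cluster has at most $Kw$ nodes in $U$. In both cases $w\ge ch$.

Some part of $\tau$ thus contains $ch$ nodes from each of two clusters. By pigeonhole, we can find $S\subset G$ and $S'\subset G'$ inside this part, drawn from these two clusters, with size $u=\lceil ch/J\rceil\ge n/d^8$. Together with $\tau'$ and the correspondingly renamed score $g$, they form a witness. By (11), its value satisfies

$$\log V\ge ch\Delta/r^5.$$

It remains to count the witnesses of type $(G,G',u,K,h)$. Under any map into $[K]$, at most $2m\,n^{-1/(B+1)}$ labels have $|Y_\ell|>n^{1/(B+1)}$. The remaining labels have at most $(n^{1/(B+1)}+1)^B$ distinct signatures. So there are at most $n^{1-c}$ signatures, and the number of witnesses is at most

$$\binom nhK^h\binom nu^2(2n+1)^{Kn^{1-c}}\le e^{Ch\log d}.$$

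By (B1), $ch\Delta/r^5-Ch\log d\geq h\ge\sqrt n$, so $\tau$ is rejected.

The output therefore has at most $K$ parts and at most $n/R^7$ errors. In particular it has exactly $K$ parts. ∎

### D.2 Proof of Proposition 4.3

**Order of $\Delta$.** The labels with $|\lambda_\ell|\le\delta m$ contribute at most $C\delta(d/n)^2$ to the sum in (B2), and there are at most $1/\delta$ other labels. Take $\delta$ to be a small constant. For each $i\ne j$, some $k$ and $\ell$ then satisfy $|p(i,k,\ell)-p(j,k,\ell)|\ge cd/n$.

In Lemma C.1 with $W=\mathcal I$, $Y=Y^\sigma$ and $\Lambda=d^4$, this label is heavy w.o.p., so $\Delta_{ij}(\lambda^\circ)\ge cd$. Part (b) and (4) give $\Delta\ge cd$. The bound $\Delta\le Cd$ always holds.

**Accuracy.** We use Theorem 2.1 of Le et al. (2017). Let $H$ be the adjacency matrix of a graph on $N$ nodes with independent edges. Let $d_0$ be $N$ times the largest edge probability, and let $q\ge1$. With probability at least $1-N^{-q}$, the following holds. If $H'$ results from deleting the edges at any set of at most $10N/d_0$ nodes, and has maximum degree $d'$, then

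$$\|H'-\mathbb EH\|_{\rm op}\le Cq^{3/2}\big(\sqrt{d_0}+\sqrt{d'}\big).$$

Condition on $\sigma$. A label with expected count $\mu$ occurs at least $u$ times with probability at most $(e\mu/u)^u$. Summing over labels shows that w.o.p. all kept labels lie in the set $\{\ell:|\lambda_\ell|\ge cm/\log d\}$, which has size $O(\log d)$. Also w.o.p., all labels with $|\lambda_\ell|\ge Cm/\log d$ are kept. By (P2), at most $n/d^2$ nodes are trimmed.

Let $M$ be the concatenation, over kept labels, of the matrices $(p(\sigma(v),\sigma(w),\ell))_{v,w\in U}$. It has rank at most $K$. The dropped labels contribute $o((d/n)^2)$ to (B2), so rows of $M$ from different clusters are at squared distance at least $cd^2/n$.

Apply the cited theorem with $q=\log d$ to each of the $O(\log d)$ possible labels. Since $d=O(\log n)$, the total failure probability is $e^{-\omega(d)}$. Outside this event, the concatenated data matrix is within $\sqrt d\,(\log d)^C$ of $M$ in operator norm. Thus $\hat M$ has rank at most $K$, and $\|\hat M-M\|_F^2\le Cd^{3/2}$.

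Call a node *good* if its row of $\hat M$ is within $\varrho$ of its row of $M$. All but $O(nd^{-1/4})$ nodes are good. The good nodes of a cluster are pairwise linked, so they are cores. Every core is linked to a good node, and so lies within $3\varrho$ of a row of $M$. Distinct rows of $M$ are more than $8\varrho$ apart. Hence there are exactly $K$ components, and every good node is classified correctly. Finally, $nd^{-1/4}=o(n/R^7)$. ∎

## Appendix E. Proof of Theorem 1.1

Let $i\ne j$ minimize $\Delta_{ij}(\tilde\lambda)$. Fix a set $F$ of $f=\lfloor n/d^7\rfloor$ nodes, and put $U=\mathcal I\setminus F$ and $\Lambda=d^4$. Let $Y$ be the signatures under $\sigma$ in $A[U]$. By (P2), Lemma C.1 applies to $Y$ with $W=\mathcal I$, and here $\zeta/n=o(1)$.

We condition throughout on $\mathcal H=(\sigma|_U,Y)$. We assume that the conclusions of Lemma C.1 hold, with an accuracy much smaller than $\eta$, and that the cluster sizes in $U$ satisfy (P1). This has probability $1-o(1)$. Given $\mathcal H$, the graph $A[U]$ is uniform among labeled graphs with signatures $Y$. It is independent of $\sigma|_F$ and of the pairs meeting $F$.

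**Step 1: patterns.** For $h\in\{i,j\}$ and a class $z$, put $q_h(k,z)=\sum_{\ell\in z}p(h,k,\ell)$. If $z$ is a class of light labels and this number is below $n^{-3/2}$, replace it by zero. Put $q_h(k,0)=p(h,k,0)$. There are $n^{o(1)}$ light classes, so by Lemma C.1(a) the discarded mass satisfies

$$\sum_{w\in U}\Big(1-q_h(\sigma(w),0)-\sum_zq_h(\sigma(w),z)\Big)=o(1).\tag{12}$$

The *row* of $v\in F$ is $(A_{vw})_{w\in U}$. If the row has no exceptional label, its *pattern* $Z=(Z_w)$ replaces each nonzero label by its class. Let $P_h(Z)=\prod_wq_h(\sigma(w),Z_w)$. When positive, this is the probability of pattern $Z$ given $\sigma(v)=h$.

Let $\nu(Z)=\min(P_i(Z),P_j(Z))$ for patterns with at most $d^2$ nonzero entries, and $\nu(Z)=0$ otherwise. We claim that

$$\|\nu\|\ge c_\eta e^{-(1+\eta)\Delta}.\tag{13}$$

To see this, place an independent Poisson number of points, with mean $q_h(\sigma(w),z)$, at each $(w,z)$. At each $w$, report the class of a uniformly chosen point, or $0$ if there is none. Write $\rho=1-q_h(\sigma(w),0)$ and $\rho'=\sum_zq_h(\sigma(w),z)$. Class $z$ is reported with probability at most $q_h(\sigma(w),z)$. The symbol $0$ is reported with probability

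$$e^{-\rho'}\le(1-\rho)\,e^{\rho-\rho'+\rho^2}.$$

By (12), the law of the report is at most $(1+o(1))P_h$.

The overlap $\sum\min(\cdot,\cdot)$ of two laws cannot decrease under a common channel. So $\sum\min(P_i,P_j)$ is at least $1-o(1)$ times the overlap of the two Poisson laws. By (P1), (5) and Lemma C.1(b), their mean arrays have $\mathrm{CH}\le(1+\eta/2)\Delta+o(1)$. Patterns with more than $d^2$ nonzero entries have mass at most $e^{-d^2}$, while $\Delta\le Cd$. Lemma B.2 now gives (13).

**Step 2: marked nodes.** Let $\alpha_*=\min_k\alpha_k$. If $v\in F$ has $\sigma(v)=h\in\{i,j\}$ and a pattern $Z$ with $\nu(Z)>0$, mark it with probability $\alpha_*\nu(Z)/(\alpha_hP_h(Z))$, using independent coins. The nodes of $F$ are then marked independently, each with probability

$$\gamma=2\alpha_*\|\nu\|.$$

Given that $v$ is marked, $\sigma(v)$ is uniform on $\{i,j\}$ and independent of its pattern.

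**Step 3: the algorithm cannot classify marked nodes.** Fix $T\subset F$ with $|T|\in\{1,2\}$, and condition on its nodes being marked. Let $\mathcal O$ consist of the patterns of $T$ and the labels of all pairs that meet $F$ but not $T$. Then $\sigma|_T$ is uniform on $\{i,j\}^T$ and independent of $\mathcal O$.

Let $\mathcal E$ be the event that:

- all pairs inside $F$ that meet $T$ have label $0$; and
- each light label in the rows of $T$ occurs exactly once among the pairs meeting $F$.

The rows of $T$ contain at most $2d^2$ nonzero labels. A given light label occurs on the pairs recorded in $\mathcal O$ with probability at most $C\Lambda f/n$. Given $\sigma|_T$ and the patterns, the labels in the rows of $T$ are drawn independently within their classes. Each draw equals a given light label with probability at most $C\Lambda n^{-1/2}$. Therefore

$$\mathbb P[\mathcal E^c]\le C\big(fd/n+d^2\Lambda f/n+d^4\Lambda n^{-1/2}\big)=o(1).$$

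Consider two labelings of the pairs meeting $F$ that both satisfy $\mathcal E$ and have the same $\mathcal O$. They differ only in the names of the light labels in the rows of $T$. Some class-preserving permutation of $[L]$, fixing the exceptional labels, therefore maps one to the other. This permutation preserves $Y$, and hence the conditional law of $A[U]$. By label symmetry, the output of $\pi$ has the same conditional law under the two labelings.

On $\mathcal E$, the conditional law of the output is thus a function of $\mathcal O$ alone. So, up to $o(1)$ in total variation, the output is independent of $\sigma|_T$.

**Step 4: counting errors.** For $v\in F$, guess $i$ if $v$ lies in the output group containing the most nodes of $\mathcal I_i\cap U$, and guess $j$ otherwise. Let $N$ be the number of marked nodes with a wrong guess.

We have $\varepsilon^\pi(n)\ge N$. This is clear if $\varepsilon^\pi(n)\ge f$. Otherwise, since $f=o(n)$, the group just described is the one matched with $\mathcal I_i$, and every wrong guess is a misclassified node.

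Step 3 gives

$$\mathbb EN=\big(\tfrac12+o(1)\big)f\gamma,\qquad\mathbb E[N(N-1)]=\big(\tfrac14+o(1)\big)f^2\gamma^2 .$$

By (13), $f\gamma\ge c_\eta\,d\,s_\eta$. Since $d\to\infty$, this proves the bound in expectation. If $s_\eta\to\infty$, then $f\gamma\to\infty$, and Chebyshev's inequality gives $N\ge f\gamma/4\ge s_\eta$ with probability tending to one. ∎

## Appendix F. Proofs of Proposition 1.5 and Corollary 1.6

**Proof of Proposition 1.5.** The laws $\tilde p(i,j,\cdot)$ are images of the laws $p(i,j,\cdot)$ under one common channel. The inequality therefore follows from Hölder's inequality.

For the second claim, apply Lemma C.1 with $W=\mathcal I$, $Y=Y^\sigma$ and $\Lambda=d^4$. The labels that are not heavy have total rate at most $3\Lambda L+C\zeta=o(n)$. By (5), $\Delta_{ij}(\lambda^\circ)\ge(1-\eta)\Delta_{ij}(\lambda)-o(1)$. Part (b) and (4) complete the proof, since $\eta$ is arbitrary. ∎

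**Proof of Corollary 1.6.** Erasing the pairs joined in several layers gives an LSBM with

$$p'(i,j,\ell)=p(i,j,\ell)\prod_{\ell'\ge1,\ \ell'\ne\ell}\big(1-p(i,j,\ell')\big).$$

Its rates satisfy $\|\lambda-\lambda'\|=O(d^2)$, so the two Poisson arrays can be coupled at expected distance $O(d^2)$. The statistics in (8) are $O(\Lambda)$-Lipschitz. Taking $\Lambda=d^4$ and using Lemma B.1, we find that the exponent of $p'$ is $(1+o(1))\Delta+o(1)$. Conditions (B0)–(B2) carry over, with a smaller $c_0$, and the upper bounds follow.

For the lower bound, repeat Appendix E for $p'$ with three changes.

1. Add to $\mathcal H$ the pairs in $U$ joined in several layers, together with those layers. The expected number of layers involved is $O(d^2)$, so it is at most $n^{1/4}$ with probability $1-o(1)$. The remaining pairs in $U$ are still uniform given their signatures.
2. Let $q_h(k,0)$ be the probability of no edge in any layer, and give no pattern to a row containing a multiply joined pair. This adds $O(d^2/n)$ to (12). The record $\mathcal O$ lists all the layers of each of its pairs.
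3. Require in $\mathcal E$ that the light labels in the rows of $T$ avoid the layers in item 1. This adds $O(d^2\Lambda n^{-1/4})=o(1)$ to $\mathbb P[\mathcal E^c]$.

The permutation in Step 3 can then be chosen to fix the layers in item 1, so it preserves the conditional law of $A[U]$. The rest of the proof is unchanged. ∎
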